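\documentclass{llncs}
\usepackage{times,amsmath,amssymb,xspace}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\spnewtheorem*{myexample}{Running Example}{\bf}{\it}
\spnewtheorem*{myexampleb}{Example}{\bf}{\it}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\constraint}[1]{\mbox{\sc #1}}
\newcommand{\nvalue}{\constraint{NValue}\xspace}
\newcommand{\atmost}{\constraint{AtMostNValue}\xspace}
\newcommand{\atleast}{\constraint{AtLeastNValue}\xspace}
\newcommand{\alldiff}{\constraint{All-Different}\xspace}
\newcommand{\softalldiff}{\constraint{SoftAllDifferent}\xspace}
\newcommand{\gcc}{\constraint{GCC}\xspace}
\newcommand{\softgcc}{\constraint{SoftGCC}\xspace}
\newcommand{\same}{\constraint{Same}\xspace}
\newcommand{\usedby}{\constraint{Used-By}\xspace}
\newcommand{\multi}{\constraint{Multi-Inter-Distance}\xspace}
\newcommand{\countf}{\ensuremath{\constraint{Count}_f}\xspace}
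\newcommand{\windowf}{\ensuremath{\constraint{Window}_f}\xspace}
\newcommand{\samef}{\ensuremath{\constraint{ThreeSame}_f}\xspace}

\begin{document}
\sloppy

\title{Decomposing counting constraints in conjunction with
\multi or a threefold \same: a trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether bound consistency on a counting constraint like \nvalue can
still be achieved by decomposition when a second constraint is added. We
consider constraints that bound $\sum_v f(o_v)$, where $o_v$ is the number of
occurrences of value $v$ and $f$ is a fixed, efficiently computable cost
function. We conjoin them either with \multi on one vector of variables, or
with \same on three vectors. For both conjunctions we classify every such $f$.
If $f$ is affine on an arithmetic progression and infinite elsewhere, unit
propagation on a polynomial number of clauses achieves bound consistency. If
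it is instead convex and not affine, as for \atleast, bound consistency takes
polynomial time, yet clausal decompositions need size $2^{(n+d)^{\Omega(1)}}$
in the worst case for $n$ variables and $d$ values. For every other $f$, as
for \atmost, bound consistency is NP-hard and the same size bound holds. The
size bounds are unconditional and permit any introduced variables.
\end{abstract}

\section{Introduction}

A decomposition replaces the propagator of a global constraint by primitive
constraints that any solver can handle. For constraints that count values,
success has so far depended on the level of consistency. Domain consistency on
\alldiff has no polynomial decomposition into clauses \cite{circuit}. Bound
consistency, on the other hand, can be obtained by counting inside intervals
of values. Bessiere, Katsirelos, Narodytska, Quimper and Walsh showed this for
\alldiff and \gcc \cite{alldiffdec}, and then for \nvalue \cite{source}. They
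anticipated that many more counting constraints would follow, and named
\usedby and \softgcc. This leaves a basic question. When bound consistency on
a counting constraint is polynomial, can a decomposition always achieve it?

We show that it cannot. Take \atleast together with \multi \cite{mid}, which
limits the number of variables in any window of consecutive values. Each of
the two has a polynomial decomposition that achieves bound consistency, and
their conjunction has a polynomial bound consistency propagator. Nevertheless,
clausal decompositions of this propagator need exponential size. The same
happens if, in place of the window, we require three vectors of variables to
use the same multiset of values.

These examples belong to a classification. We charge each value a cost $f(j)$
for being used $j$ times, and bound the total. For both conjunctions, the shape
of $f$ decides whether bound consistency is decomposable, polynomial but not
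decomposable, or NP-hard (Theorem~\ref{t:main}). We also treat \atmost over
groups of different variables, where putting weights on the values is enough
to move from the first case to the second (Theorem~\ref{t:weights}).

The upper bounds adapt known techniques. The main contribution is in the lower
bounds. These rest on a recent circuit lower bound for matching
\cite{matching}, and on two ways to lay out an arbitrary graph using only
interval domains and counts.

\section{Background}

Variables take values in $[1,d]$, except for an integer cost variable $N$. A
\emph{state} gives each variable a non-empty interval, its \emph{range}. A
\emph{bound support} is a solution of the constraint within these ranges. The
constraint is \emph{disentailed} if there is none. It is \emph{bound
consistent} (\emph{BC}) if both ends of each range occur in a bound support.

A \emph{decomposition} is a set of clauses over the \emph{bound literals}
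$X\leq j$ and $X>j$ and any introduced Boolean variables. We take the ordering
clauses $X\leq j\rightarrow X\leq j+1$ as given. Literals $X=j$ can be
introduced by channelling, so direct encodings are included. In a state, we
set the bound literals that it entails and run unit propagation. The
decomposition \emph{detects disentailment} if unit propagation fails in
exactly the disentailed states. It \emph{achieves BC} if also, in all other
states, it derives exactly the bound literals that hold in every bound
support.

We use two results on \emph{monotone} circuits, those built from AND and OR
gates.

\begin{mylemma}[after \cite{circuit}]\label{l:circuit}
For any set of clauses there is a monotone circuit of polynomial size which
has an input for each literal, saying whether it is initially set, and which
outputs whether unit propagation fails.
\end{mylemma}
\myproof
Use a gate for each literal and each round of propagation. A literal holds in
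a round if it held in the previous round, or if the negations of all other
literals of one of its clauses did. There are at most as many rounds as
literals. Output whether some literal and its negation both hold at the end.
\myqed

\begin{mytheorem}[\cite{matching}]\label{t:matching}
Any monotone circuit that decides, from the $s^2$ edge indicators of a
bipartite graph with $s$ vertices on each side, whether it has a perfect
matching has size $2^{s^{\Omega(1)}}$.
\end{mytheorem}

By K\H{o}nig's theorem, such a graph has no perfect matching iff it has a
vertex cover of size at most $s-1$, that is, iff it has an independent set of
size $s+1$.

\section{\countf constraint}

A \emph{cost function} is a map $f:\mathbb{N}\rightarrow
\mathbb{N}\cup\{\infty\}$ such that $f(j)$ can be computed in time polynomial
in $j$, and the set $K=\{j \mid f(j)<\infty\}$ of \emph{permitted counts} is
non-empty. We regard $f$ as fixed.

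The constraint $\countf(X^1,\ldots,X^k,m,p,N)$ applies to $k$ vectors of $n$
variables each, and has integer parameters $m$ and $p$. It holds iff:
\begin{itemize}
\item each value $v$ occurs the same number of times, $o_v$, in every vector;
\item $o_l+\cdots+o_u\leq m$ whenever $[l,u]$ contains at most $p$ values;
\item $f(o_1)+\cdots+f(o_d)\leq N$.
\end{itemize}
The first condition is \same, which is \usedby on vectors of equal length
\cite{same}. The second is \multi, which models tasks of length $p$ on $m$
machines \cite{mid}. Our lower bounds need only one of these two conditions at
a time. We write \windowf for the case $k=1$. We write \samef for the case
$k=3$ and $m=n$, in which the second condition is vacuous.

\begin{myexample}
Let $f(j)=\max(0,j-1)$. The total cost is $n$ minus the number of values used,
so the third condition is an \atleast constraint. Take one vector of four
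variables with range $[1,4]$, and let $m=2$, $p=3$ and $N=1$. We are asking
for at least three values, and this requirement is BC. The \multi constraint
is also BC, as its solutions are the permutations of $(1,1,4,4)$. The
conjunction, however, is disentailed.
\end{myexample}

\subsection{Classification}

A \emph{triple} consists of three successive elements $j_1<j_2<j_3$ of $K$.
It is \emph{even} if $j_2-j_1=j_3-j_2$, and its \emph{curvature} is then
$f(j_1)-2f(j_2)+f(j_3)$. We call $f$ \emph{convex} if every triple is even and
has non-negative curvature. We call it \emph{affine} if every triple is even
and has zero curvature. In both cases $K$ is an arithmetic progression.
Table~\ref{t:examples} gives examples.

\begin{table}[htb]
\centering
\caption{\label{t:examples}Some cost functions. Costs not shown are infinite.}
\begin{tabular}{|l|l|l|}
\hline
Constraint & $f(j)$ & Type \\ \hline
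\alldiff & $0$ for $j\leq 1$ & affine \\
\gcc with common bounds & $0$ for $l\leq j\leq u$ & affine \\
\atleast & $\max(0,j-1)$ & convex, not affine \\
\softalldiff, counting pairs \cite{softalldiff} & $j(j-1)/2$ & convex, not affine \\
\softgcc, value based, common bounds \cite{softgcc} & $\max(0,l-j,j-u)$ & convex, not affine \\
\atmost & $\min(1,j)$ & not convex \\
No value used exactly once & $0$ for $j\neq 1$ & not convex \\ \hline
\end{tabular}
\end{table}

We say that a constraint \emph{needs exponential decompositions} if, for some
$\epsilon>0$, it has instances with $n+d$ arbitrarily large and $N$ fixed on
which every decomposition that detects disentailment has size at least
$2^{(n+d)^\epsilon}$.

\begin{mytheorem}\label{t:main}
For every cost function $f$, each of \windowf and \samef behaves as follows.
\begin{enumerate}
\item If $f$ is affine, a decomposition of polynomial size achieves BC.
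\item If $f$ is convex but not affine, BC can be enforced in polynomial time,
but the constraint needs exponential decompositions.
\item If $f$ is not convex, enforcing BC is NP-hard, and the constraint needs
exponential decompositions.
\end{enumerate}
The two polynomial bounds hold for \countf with any $k$, $m$ and $p$.
\end{mytheorem}

This combines Theorems \ref{t:affine} to \ref{t:nonconvex} below.

\subsection{Counting inside intervals}\label{s:prefix}

Both upper bounds start from the interval form of Hall's theorem.

\begin{mylemma}\label{l:hall}
A vector of variables can be assigned within its ranges so that each value $v$
is used at most $o_v$ times iff, for every interval $[l,u]$, at most
$o_l+\cdots+o_u$ of its variables have their range inside $[l,u]$.
\end{mylemma}
\myproof
Make $o_v$ copies of each value $v$ and apply Hall's theorem. The union of the
ranges of a set of variables splits into maximal intervals, and each range
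lies in one of them. Adding the conditions for these intervals gives Hall's
condition for the set. Necessity is clear.
\myqed

Suppose that $f$ is convex. Write $K=\{j_0+Gt \mid 0\leq t\leq\tau\}$, where
$G\geq 1$ and $\tau$ may be infinite. Put $o_v=j_0+G(T_v-T_{v-1})$, with
$T_0=0$ and $T_d=H=(n-j_0d)/G$. We assume that $H$ is a non-negative integer,
as there is otherwise no solution. If we ignore $N$, Lemma~\ref{l:hall} shows
that the occurrence vectors of bound supports correspond to the integer
solutions of:
\begin{align}
0\leq T_v-T_{v-1} &\leq \tau && \forall\, 1\leq v\leq d \label{e:step}\\
T_u-T_{l-1} &\leq \lfloor (m-j_0(u-l+1))/G\rfloor
  && \forall\, 1\leq u-l+1\leq p \label{e:window}\\
T_u-T_{l-1} &\geq \lceil (c-j_0(u-l+1))/G\rceil \label{e:hall}
\end{align}
Constraint \eqref{e:hall} is present for each $l\leq u$ and $1\leq c\leq n$
such that some vector has at least $c$ ranges inside $[l,u]$.

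We turn this system into a directed graph $\Gamma$. A vertex $(v,h)$ stands
for $T_v\geq h$. We identify it with a source $\top$ if $h\leq 0$, or if $v=d$
and $h\leq H$. We identify it with a sink $\bot$ if $h>H$, or if $v=0$ and
$h\geq 1$. There is an edge from $(v,h+1)$ to $(v,h)$. Each constraint has the
form $T_b\geq T_a+e$, and contributes an edge from $(a,h)$ to $(b,h+e)$ for
every $0\leq h\leq H$. A set of vertices is \emph{closed} if it contains
$\top$, omits $\bot$, and has no edge leaving it.

\begin{mylemma}\label{l:closed}
The closed sets are exactly the sets $\{(v,h)\mid T_v\geq h\}$ for the
solutions $T$ of \eqref{e:step} to \eqref{e:hall}.
\end{mylemma}
\myproof
Every edge is an implication that holds in all solutions, so each solution
gives a closed set. Conversely, given a closed set, let $T_v$ be the largest
$h$ with $(v,h)$ in the set. Then $T_0=0$, $T_d=H$, and the set has the stated
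form. The edge from $(a,T_a)$ to $(b,T_a+e)$ shows that $T_b\geq T_a+e$.
\myqed

\section{Affine costs}

When $f$ is affine, every solution has the same total cost. Disentailment is
then a matter of reachability, which unit propagation can decide.

\begin{mytheorem}\label{t:affine}
If $f$ is affine, a decomposition with $O(k^2n^3d^3)$ clauses achieves BC on
\countf.
\end{mytheorem}
\myproof
The total cost depends only on $n$ and $d$, so one unit clause deals with $N$.
For each vector $X_1,\ldots,X_n$ and interval $[l,u]$, introduce variables
$D_{ic}$, meaning that at least $c$ of the first $i$ ranges lie in $[l,u]$.
Post $D_{00}$ and
\[
D_{(i-1)c}\rightarrow D_{ic}, \qquad
D_{(i-1)(c-1)}\wedge X_i>l-1 \wedge X_i\leq u \rightarrow D_{ic}.
\]
Introduce a variable $R_z$ for each vertex $z$ of $\Gamma$. Post $R_\top$, and
post $R_z\rightarrow R_{z'}$ for each potential edge from $z$ to $z'$. If the
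edge comes from \eqref{e:hall}, post this clause once per vector, with the
corresponding $D_{nc}$ as an extra premise. Call these $O(kn^2d^2)$ clauses
the \emph{checker}. Forward chaining on the checker derives $R_\bot$ iff
$\bot$ is reachable from $\top$. By Lemma~\ref{l:closed}, this happens iff the
system has no solution.

We obtain pruning as in \cite{circuit}. Take one checker, with the clause
$\neg R_\bot$. For each of the $O(knd)$ bound literals $\ell$, take a fresh
copy in which $\ell$ and the bound literals it entails are deleted from the
premises. Add $R_\bot\rightarrow\neg\ell$ for this copy. Unit propagation now
fails on disentailed states, and refutes every bound literal that holds in no
bound support. It is also sound, because any solution extends to a model by
setting true just those introduced variables that forward chaining derives.
\myqed

\section{Convex costs}

For convex costs, a minimum cut takes the place of reachability. The
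construction is the usual one for convex functions of differences
\cite{aho,ishikawa}.

\begin{mytheorem}\label{t:convex}
If $f$ is convex, BC can be enforced on \countf in time polynomial in $k$, $n$
and $d$.
\end{mytheorem}
\myproof
Let $\delta_i\geq 0$ be the curvature of the triple centred at $j_0+Gi$. There
is a constant $\lambda$ such that, for $0\leq t\leq\min(\tau,H)$,
\[
f(j_0+Gt)=f(j_0)+\lambda t+\sum_{1\leq i<\min(\tau,H)}\delta_i\max(0,t-i).
\]
Put $t=T_v-T_{v-1}$ and sum over $v$. The first two terms give the constant
$df(j_0)+\lambda H$. Moreover, $\max(0,T_v-T_{v-1}-i)$ is the number of
$h\in[1,H]$ with $T_v\geq h+i$ and $T_{v-1}<h$.

Give the edges of $\Gamma$ infinite capacity. For all $v$, $h$ and $i$ as
above, add an edge of capacity $\delta_i$ from $(v,h+i)$ to $(v-1,h)$. By
Lemma~\ref{l:closed}, the finite cuts between $\top$ and $\bot$ correspond to
solutions. The capacity of such a cut is the cost of its solution minus the
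constant. One minimum cut therefore gives the least cost in the current state.
This decides disentailment and gives the lower bound on $N$. To enforce BC,
repeat the computation with each variable fixed to each of its values.
\myqed

\begin{myexample}
Here $T_0=0$ and $T_4=4$. Constraints \eqref{e:window} give $T_3\leq 2$ and
$T_1\geq 2$, so $T_1=T_2=T_3=2$. The only non-zero curvature is $\delta_1=1$.
The only finite cut contains the edges from $(1,2)$ to $(0,1)$ and from
$(4,4)$ to $(3,3)$. The least cost is thus $2$, which exceeds $N$.
\end{myexample}

\section{Encoding networks with intervals}

We now prepare the lower bounds. We first describe an intermediate problem,
and then encode it in each of the two constraints.

\subsection{Networks}

Fix two successive elements $j$ and $j+G$ of $K$. A \emph{block} has
\emph{nodes} $x_1,\ldots,x_r$, each with a range inside $[0,G]$, and
non-negative \emph{base counts} $b_0,\ldots,b_r$. A \emph{labelling} gives
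each node an integer in its range. With $x_0=x_{r+1}=0$, it defines the
\emph{counts}
\[
b_i+x_{i+1}-x_i \qquad (0\leq i\leq r).
\]
We think of the block as $r+1$ consecutive values $v_0,\ldots,v_r$ used with
these counts, and of $x_i$ as lying between $v_{i-1}$ and $v_i$. The first $i$
counts add up to their base total plus $x_i$. All the counts together add up
to the base total of the block. For each $f$ we use finitely many kinds of
block, and each has a labelling with all counts in $K$.

A \emph{network} is a sequence of blocks with a non-empty set of \emph{links}
\[
x\geq\alpha \;\rightarrow\; y\geq\beta \qquad (1\leq\alpha,\beta\leq G),
\]
where the block of $x$ comes before the block of $y$. Some links are
\emph{switches}, which can be turned off. A switch must be the only link that
enters its block. A labelling of the network is \emph{valid} if all counts are
in $K$ and all links hold, apart from the switches that are off. Its
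\emph{cost} is the sum of $f$ over its counts.

An instance of a constraint, with $N$ fixed, \emph{represents} a network and a
budget $C\geq 0$ if each setting of the switches is given a state such that:
\begin{itemize}
\item the state has a bound support iff there is a valid labelling of cost at
most $C$;
\item the range of each variable depends on at most one switch, and can only
shrink when that switch is turned on.
\end{itemize}
Both encodings use the following three devices.

\paragraph{Relays.}
A \emph{relay} is a block with one node $z\in[0,G]$ and base counts $(j,j+G)$.
Its counts are $j+z$ and $j+G-z$. They lie in $K$ iff $z\in\{0,G\}$, and both
choices have the same cost. Suppose that we insert relays $z_1,\ldots,z_t$
between the two ends of a link, and impose
\begin{equation}\label{e:chain}
z_1\geq x-(\alpha-1), \qquad z_{i+1}\geq z_i \;\;(1\leq i<t), \qquad
y\geq z_t-(G-\beta).
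\end{equation}
If $x<\alpha$, we can satisfy these with every $z_i=0$. If $x\geq\alpha$, they
force every $z_i=G$, and then they hold iff $y\geq\beta$. Hence they express
the link. Dropping the last inequality turns the link off, since every $z_i$
can then be $G$. Inserting relays adds a constant to the cost, and we always
add the same constant to $C$.

\paragraph{Arcs.}
We call each inequality in \eqref{e:chain} an \emph{arc}. It has the form
$y\geq x-e$ with $e\geq 0$. Let $I$ be the interval of values between its two
nodes, and let $b(I)$ be their base total. The counts in $I$ add up to
$b(I)+y-x$. When counts are non-negative, the arc therefore holds iff $I$ is
used at least $q(I)=\max(0,b(I)-e)$ times. Note that $q(I)\leq b(I)$.

\paragraph{Frames.}
The \emph{frame} of a block with base total $b$ consists of variables
$Y_1,\ldots,Y_b$ with ranges inside $[v_0,v_r]$. For each node $x_i$ with
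range $[l,u]$, let $B_i=b_0+\cdots+b_{i-1}$, and restrict
\[
Y_t<v_i \;\mbox{ for } t\leq B_i+l, \qquad
Y_t\geq v_i \;\mbox{ for } t>B_i+u.
\]
In any assignment, between $B_i+l$ and $B_i+u$ of these variables are below
$v_i$. Their occurrences are thus the counts of a labelling. Conversely, any
labelling with non-negative counts is obtained by assigning $Y_1,\ldots,Y_b$
in increasing order.

\subsection{One vector and a window}

The idea is to write the network out many times and to check one arc in each
copy. The window allows labels only to decrease from one copy to the next, so
they must remain constant for long stretches.

\begin{mylemma}\label{l:window}
Any network and budget $C$ are represented by an instance of \windowf that can
be built in time polynomial in $C$ and the size of the network.
\end{mylemma}
\myproof
Replace each link by one relay and two arcs. Let the result have $p$ values,
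base total $m$, and $A$ arcs. These $p$ and $m$ are the parameters of the
window. Let $\rho=(pG+2)(C+1)$ and $N=(\rho A+2)C$.

The values form $\rho A+2$ consecutive \emph{rows} of $p$ values each. Every
row is a copy of the network and has $m$ variables with ranges inside the row.
In the first and last rows, these variables are the frames of the blocks. The
other rows form $\rho$ \emph{rounds} of $A$ rows, with one row for each arc.
In the row for an arc with interval $I$, we give $q(I)$ variables the range
$I$, and give the rest the whole row. If this is the last arc of a switch that
is off, all $m$ variables get the whole row.

Let $P_{it}$ be the number of variables that take one of the first $t$ values
of row $i$. The window that starts just after these $t$ values contains
$m-P_{it}+P_{(i+1)t}$ variables. Hence the window constraint holds iff
$P_{(i+1)t}\leq P_{it}$ for all $i$ and $t$.

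Given a valid labelling of cost at most $C$, use its counts in every row. Each
row can be assigned accordingly, the window constraint holds, and the total
cost is at most $N$.

Conversely, take a bound support. The first and last rows carry labellings,
and each $P_{it}$ lies between its values in these two rows. So $P_{it}$
equals the base total at every block boundary, and gives a label within range
at every node. Every row therefore carries a labelling. Its counts are in $K$,
since the cost is finite. Labels never increase from row to row, and their sum
lies in $[0,pG]$. Thus the labelling is constant throughout at least $\rho-pG$
rounds. In such a round it satisfies every arc that is on, so it is valid. If
every valid labelling cost at least $C+1$, the total would be at least
\[
(\rho-pG)A(C+1)=N+2A(C+1)-2C>N,
\]
which is a contradiction.
\myqed

\subsection{Three vectors}

One vector can enforce a family of arcs whose intervals are nested or
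disjoint, that is, arcs which open and close like the contents of a stack.
With three stacks we can route any set of links.

\begin{mylemma}\label{l:three}
Given a network, we can in polynomial time insert relays for its links and
build three vectors of equal length with the following property. The
occurrence vectors with entries in $K$ that all three can realise are exactly
the counts of the valid labellings. With $N=C$, this gives an instance of
\samef that represents the network and the budget $C$.
\end{mylemma}
\myproof
We lay the blocks out from left to right, keeping the unfinished links on
stacks 1, 2 and 3. Pushing a link on a stack opens an arc at the current node,
and popping it closes that arc. To \emph{move} a link between two stacks, we
append a new relay, and at its node we pop the link from one stack and push it
on the other.

For each block of the network in turn, we do the following.
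\begin{enumerate}
\item Take the links that enter the block, in order of their target nodes from
right to left. For each one, move the links above it from stack 1 to stack 2,
move it to stack 3, and move the others back to stack 1.
\item Append the block. Going through its nodes from left to right, pop the
entering links from stack 3 and push the leaving links on stack 1.
\end{enumerate}
Each link becomes a chain of arcs as in \eqref{e:chain}. For $L$ links we
insert $O(L^2)$ relays. Let $d$ be the number of values and $n$ their base
total.

For $h=1,2,3$, let $\mathcal{F}_h$ contain the intervals of the arcs of stack
$h$. We also put the interval of values of each block into one family. An
inserted relay goes to the family of the stack that its move did not involve.
An original block goes to $\mathcal{F}_2$. No arc of stack $h$ has an end in a
block of $\mathcal{F}_h$. Together with the stack discipline, this shows that
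any two members of $\mathcal{F}_h$ are nested or disjoint. The last arc of a
switch is a maximal member of $\mathcal{F}_3$, because stack 3 is empty when
it opens.

To build vector $h$, go through $\mathcal{F}_h$ in order of increasing length.
For a block, add its frame. For an arc with interval $I$, add variables with
range $I$ until at least $q(I)$ ranges lie inside $I$. By induction, at most
$b(I)$ ranges lie inside any member $I$, so we create at most $n$ variables.
Add variables with range $[1,d]$ to reach $n$. When a switch is off, the
variables added for its last arc also get range $[1,d]$. As that arc is
maximal, no other member loses any of the ranges inside it.

Suppose that the three vectors have the same occurrences. Each block has a
frame in some vector, so its values are used at least as often as its base
total. The base totals add up to $n$, so equality holds for every block. The
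occurrences in a block are therefore those of its frame, and come from a
labelling. Every arc that is on holds, since some vector has $q(I)$ ranges
inside its interval $I$. If all counts are in $K$, the labelling is valid.

Conversely, take a valid labelling. We assign vector $h$ in the order in which
it was built, leaving the variables with range $[1,d]$ to the end. A frame
takes the occurrences in its block. Suppose that variables were added for an
arc that is on, with interval $I$. Including them, exactly $q(I)$ variables
are placed in $I$ up to this point. The labelling provides at least $q(I)$
occurrences there, so they fit. The variables with range $[1,d]$ take the
remaining occurrences.
\myqed

\section{Lower bounds}

We can now transfer Theorem~\ref{t:matching} to decompositions.

\begin{mylemma}\label{l:transfer}
Suppose that for every $s$ there are a network and a budget $C$, both of
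polynomial magnitude in $s$, with one switch for each potential edge of a
bipartite graph on $s+s$ vertices. Suppose that a valid labelling of cost at
most $C$ exists iff the edges switched on contain no perfect matching. Then
\windowf and \samef need exponential decompositions.
\end{mylemma}
\myproof
Represent the network using Lemma~\ref{l:window} or Lemma~\ref{l:three}, so
that $n+d\leq s^{O(1)}$. Take a decomposition that detects disentailment, and
apply Lemma~\ref{l:circuit}. In the states of the representation, each input
of the circuit is either constant or equal to the indicator of one edge. After
substituting these, we have a monotone circuit for perfect matching. By
Theorem~\ref{t:matching}, the decomposition has size $2^{s^{\Omega(1)}}$.
\myqed

\subsection{Convex costs}

Let $j-G$, $j$, $j+G$ be an even triple with curvature $\delta\neq 0$. A
\emph{kink} is a block with nodes $x,y\in[0,G]$ and base counts $(j,j,j+G)$.
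Its first and last counts lie in $K$ only if $x,y\in\{0,G\}$. With
$c_0=2f(j)+f(j+G)$, the four possibilities are:
\[
\begin{array}{c|c|c}
(x,y) & \mbox{counts} & \mbox{cost} \\ \hline
(0,0) & (j,\;j,\;j+G) & c_0 \\
(0,G) & (j,\;j+G,\;j) & c_0 \\
(G,G) & (j+G,\;j,\;j) & c_0 \\
(G,0) & (j+G,\;j-G,\;j+G) & c_0+\delta
\end{array}
\]
In the last case we call the kink \emph{marked}.

\begin{myexampleb}
For \atleast we take $j=G=1$. An unmarked kink has counts $1$, $1$ and $2$ in
some order. A marked kink has counts $(2,0,2)$, and so uses one value fewer.
\end{myexampleb}

\begin{mytheorem}\label{t:gap}
If $f$ is convex but not affine, \windowf and \samef need exponential
decompositions.
\end{mytheorem}
\myproof
Choose a triple with $\delta>0$. The network starts with a kink $(x_u,y_u)$
for each left vertex $u$, where $x_u$ has range $\{G\}$. Next comes a relay
$z_{uv}$ for each potential edge. Last comes a kink $(x_v,y_v)$ for each right
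vertex $v$, where $y_v$ has range $\{0\}$. For each potential edge we post
\[
y_u\geq G\rightarrow z_{uv}\geq G, \qquad z_{uv}\geq G\rightarrow x_v\geq G,
\]
and make the first link its switch.

The kink of $u$ is marked iff $y_u=0$, and that of $v$ iff $x_v=G$. In a valid
labelling, the marked kinks therefore cover every edge that is on. Conversely,
we can mark exactly the vertices of any vertex cover, and set $z_{uv}=x_v$.
The cost is a constant $C_0$ plus $\delta$ times the number of marked kinks.
With $C=C_0+\delta(s-1)$, K\H{o}nig's theorem shows that
Lemma~\ref{l:transfer} applies.
\myqed

Decomposability is thus not preserved by conjunction, even when the
conjunction is tractable. Indeed, \atleast has a polynomial decomposition
\cite{source}, and so do \multi and \same, by Theorem~\ref{t:affine} with
$f=0$.

\subsection{Non-convex costs}

\begin{mytheorem}\label{t:nonconvex}
If $f$ is not convex, it is NP-hard to decide whether \windowf or \samef has a
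bound support, and both need exponential decompositions.
\end{mytheorem}
\myproof
Either some even triple has negative curvature, or some triple is not even.

\emph{An even triple with $\delta<0$.} Given a graph with ordered vertices,
take a kink $(x_u,y_u)$ for each vertex $u$. For each edge $uv$ with $u<v$,
put a relay $z_{uv}$ between the two kinks. Post
\[
x_u\geq G\rightarrow z_{uv}\geq G, \qquad z_{uv}\geq G\rightarrow y_v\geq G,
\]
and make the first link a switch. In a valid labelling, no edge that is on has
both ends marked. Conversely, we can mark any independent set. We label the
other kinks $(0,G)$, and set $z_{uv}=x_u$ if the edge is on and $z_{uv}=0$
otherwise.

The cost is again a constant $C_0$ plus $\delta$ times the number of marked
kinks. The budget $C_0+\delta t$ can thus be met iff there is an independent
set of size $t$. Lemmas \ref{l:window} and \ref{l:three} give NP-hardness.
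Lemma~\ref{l:transfer} applies if we start from the complete bipartite graph
and take $t=s+1$.

\emph{A triple $j_1<j_2<j_3$ that is not even.} Let $g_1=j_2-j_1$ and
$g_2=j_3-j_2$. Let $g$ be the smaller of these gaps and $G$ the larger. Write
the corresponding pairs of successive elements of $K$ as $(i,i+g)$ and
$(j,j+G)$. We use two new blocks.

An \emph{exclusion} has nodes $x\in[0,g_1]$ and $y\in[0,g_2]$, and base counts
$(j_1,j_2,j_3)$. The labellings $(g_1,0)$ and $(0,g_2)$ permute the base
counts, so they are permitted. The labelling $(g_1,g_2)$ has middle count
$j_1+g_2$. This lies strictly between $j_1$ and $j_3$ and differs from $j_2$,
so it is not permitted. We use one exclusion for each variable of a Boolean
formula. We read $x\geq g_1$ as its positive literal and $y\geq g_2$ as its
negative literal.

A \emph{choice} has nodes $w\in[0,g]$, $x\in[0,G]$ and $w'\in[0,g]$, in this
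order, and base counts $(i,j,j+G,i+g)$. Its counts are
\[
i+w, \qquad j+x-w, \qquad j+G+w'-x, \qquad i+g-w'.
\]
If they lie in $K$, then $w\in\{0,g\}$, and $w=0$ forces $x\in\{0,G\}$. Hence
$x\geq 1$ implies $w\geq g$ or $x\geq G$. The labellings $(0,0,0)$, $(g,g,g)$
and $(0,G,0)$ all permute the base counts. In the first, neither conclusion
holds. In the other two, $x\geq 1$ and only the first or only the second
conclusion holds.

Now take a 3-CNF formula. The network starts with a relay whose node $z$ has
range $\{G\}$. Each clause $\ell_1\vee\ell_2\vee\ell_3$ then gets two choices,
with nodes $w_1,x_1,w_1'$ and $w_2,x_2,w_2'$. The exclusions come last. The
links for the clause are
\begin{gather*}
z\geq G\rightarrow x_1\geq 1, \qquad
w_1\geq g\rightarrow \ell_1, \qquad
x_1\geq G\rightarrow x_2\geq 1,\\
w_2\geq g\rightarrow \ell_2, \qquad
x_2\geq G\rightarrow \ell_3.
\end{gather*}
These force one of the three literals to hold. Conversely, if any one of them
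holds, the labellings above let us satisfy all five links. If the first link
is made a switch and turned off, both choices can be labelled $(0,0,0)$, which
removes the clause. So a valid labelling exists iff the remaining clauses are
satisfiable.

Counts are bounded by a constant, so a budget linear in the size of the
network admits every valid labelling. Lemmas \ref{l:window} and \ref{l:three}
give NP-hardness. For the size bound, take a Boolean variable $c_u$ for each
vertex of a bipartite graph. Use a 3-CNF encoding of polynomial size to say
that at most $s-1$ of them are true. Add a clause $c_u\vee c_v\vee c_v$, with
a switch, for each potential edge. Then Lemma~\ref{l:transfer} applies.
\myqed

\section{Weighted \atmost constraint}

The same boundary appears in a familiar use of \atmost. Suppose that values
are rooms, and that the exams held in one period need different rooms. We then
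have $k$ disjoint vectors, each subject to \alldiff, and a bound $N$ on the
number of values used overall. In the \emph{weighted} version, each value $v$
has a positive integer price $w_v$, and $N$ bounds the total price of the
values used \cite{weights}.

\begin{mytheorem}\label{t:weights}
For any $k$, a decomposition of polynomial size achieves BC on the unweighted
conjunction, and BC on the weighted conjunction takes polynomial time. For
$k=3$, the weighted conjunction needs exponential decompositions, even with
only two distinct prices of polynomial magnitude.
\end{mytheorem}
\myproof
Let $T_v$ count the values in $[1,v]$ that we pay for. By Lemma~\ref{l:hall},
every vector can take different values among these iff \eqref{e:step} and
\eqref{e:hall} hold with $j_0=0$ and $G=\tau=1$. Build $\Gamma$ from these
constraints with $H=d$. As $T_d$ is now free, keep $(d,1),\ldots,(d,d)$ as
ordinary vertices. The proof of Lemma~\ref{l:closed} is otherwise unchanged.

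Without weights, we may assume $N\in[0,d]$, and we need $T_d\leq N$. Add the
clauses $R_{(d,h)}\wedge N\leq h-1\rightarrow R_\bot$ to the checker of
Theorem~\ref{t:affine}, and make copies for the bound literals of $N$ as well.
With weights, add an edge of capacity $w_v$ from $(v,h)$ to $(v-1,h)$ for all
$v,h\in[1,d]$. A closed set then has cut capacity $\sum_v w_v(T_v-T_{v-1})$,
and we proceed as in Theorem~\ref{t:convex}.

For the lower bound, let $K=\{0,1\}$, so that a relay $z$ has counts
$(z,1-z)$. Take the network of Theorem~\ref{t:gap}, with relays $y_u$ and
$x_v$ in place of the kinks, and build three vectors by Lemma~\ref{l:three}.
Give price $s+1$ to the second value of each relay $y_u$ and to the first
value of each relay $x_v$. Give price $s$ to all other values, and let
$N=sn+s-1$.

This budget pays for at most $n$ values. Each vector needs $n$ different
values, so all three use the same ones. By Lemma~\ref{l:three}, a bound
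support exists iff some valid labelling uses at most $s-1$ values of price
$s+1$. These values correspond to the vertices with $y_u=0$ or $x_v=1$. So a
bound support exists iff there is a vertex cover of size at most $s-1$. We
conclude as in the proof of Lemma~\ref{l:transfer}.
\myqed

\section{Other related work}

The closest earlier result is that of Bessiere, Katsirelos, Narodytska and
Walsh \cite{circuit}. They related decompositions to monotone circuits, and
applied Razborov's bound for matching \cite{razborov} to domain consistency on
\alldiff. Cavalar {\it et al.} have since made that bound exponential
\cite{matching}. The reduction in \cite{circuit} stores the graph in the holes
of the domains. One can rephrase it with a Boolean variable for each edge,
where bound and domain consistency coincide, but the resulting constraint no
longer just counts values. In \windowf and \samef, domains have no holes and
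only the occurrence vector matters. We know of no earlier exponential gap
between a polynomial BC propagator and its decompositions for a conjunction of
standard constraints of this kind.

Difference constraints on prefix counts are a known tool. D\"urr and Hurand
used them for tasks of equal length \cite{durr}, and Ouellet and Quimper to
propagate \multi \cite{mid}. Similar counts underlie the decompositions in
\cite{alldiffdec,source}, and that of two overlapping \alldiff constraints
\cite{overlap}. The routing in Lemma~\ref{l:three} follows the classical fact
that every graph has a subdivision that embeds in a book with three pages (see
\cite{book}). Finally, the boundary between our second and third cases
resembles the role of submodularity for soft constraints \cite{soft}, and of
closure under maximum for constraints on integer differences \cite{temporal}.

\section{Conclusions}

For counting constraints joined with \multi, or with \same on three vectors,
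we have determined when bound consistency can be decomposed into a polynomial
number of clauses. This is possible exactly for affine costs. A polynomial
propagator exists for all convex costs and, unless P equals NP, for no others.
Between these two boundaries lie \atleast, \softalldiff and \softgcc. For their
conjunctions, a flow computation achieves pruning that unit propagation cannot
match on any formula of polynomial size, even though only bounds are involved.

Our lower bounds concern the worst case and unit propagation alone. They do
not limit what a solver can deduce by search and nogood learning. They also
rely on the window or on the third vector. Without a window, the
classification for one or two vectors is not settled by our constructions.

\end{document}
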